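# A sharp square-root-logarithmic loss in the residual rate of a viscosity forward-backward algorithm with linesearch

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suantai, Jailoka and Hanjing [J. Inequal. Appl. 2021:42] proved strong convergence, without a rate, of an inertial viscosity forward-backward algorithm with linesearch for convex minimization in a Hilbert space. We study the decay of its subgradient residual. Under their hypotheses, which include a uniformly continuous gradient and stepsizes bounded away from zero, and for regularly decreasing viscosity parameters $\gamma_k$, the residual at iteration $k$ is $O\big(1/k+\gamma_k\sqrt{\log(1/\gamma_k)}\big)$. The second term cannot be improved. For every such sequence and all admissible linesearch parameters, it is attained along a subsequence by a convex function on $\ell^2$ with Lipschitz gradient, with a constant contraction and no inertia. In this class, the rate $O(1/k)$ is therefore guaranteed if and only if $\gamma_k=O\big(1/(k\sqrt{\log k})\big)$, and the customary choice $\gamma_k=c/k$ has exact worst-case order $\sqrt{\log k}/k$.

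**MSC:** 65K05; 90C25; 47J25

**Keywords:** Forward-backward splitting; Linesearch; Viscosity approximation; Asymptotic regularity; Lower bounds

## 1 Introduction

Let $\mathcal X$ be a real Hilbert space. We consider the problem
$$\underset{x\in\mathcal X}{\operatorname{minimize}}\ \ \mathbf h(x):=h_1(x)+h_2(x),\tag{1}$$
with a nonempty solution set $\Gamma$, under two standing hypotheses:

- **(AI)** $h_1:\mathcal X\to\mathbb R$ is convex and has a uniformly continuous gradient;
- **(AII)** $h_2:\mathcal X\to\mathbb R\cup\{\infty\}$ is proper, convex and lower semicontinuous.

The solutions are the fixed points of $FB_\alpha:=\operatorname{prox}_{\alpha h_2}(I_d-\alpha\nabla h_1)$, for any $\alpha>0$. Bello Cruz and Nghia [2] and Kankam et al. [8] chose $\alpha$ by backtracking, which requires no Lipschitz constant. Suantai et al. [12] relaxed the test of [8] as follows.

**Linesearch C.** Given $w\in\mathcal X$, return the largest $\alpha\in\{\sigma,\sigma\theta,\sigma\theta^2,\dots\}$ for which $z=FB_\alpha(w)$ and $y=FB_\alpha(z)$ satisfy
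$$\frac\alpha2\big(\|\nabla h_1(z)-\nabla h_1(w)\|+\|\nabla h_1(y)-\nabla h_1(z)\|\big)\le\delta\big(\|z-w\|+\|y-z\|\big).\tag{2}$$

They combined it with inertia and with viscosity approximation [10, 13]. We keep their name for the algorithm.

**Method 5.** Take $x_0=x_1\in\mathcal X$, $\sigma>0$, $\theta\in(0,1)$, $\delta\in(0,1/8)$, positive sequences $\{\gamma_k\}$ and $\{\tau_k\}$, a bounded sequence $\mu_k\ge0$, and a contraction $f$ with coefficient $\eta$. For $k\ge1$, let
$$\begin{aligned}
w_k&=x_k+\beta_k(x_k-x_{k-1}),\qquad \beta_k=\min\{\mu_k,\ \tau_k/\|x_k-x_{k-1}\|\},\\
z_k&=FB_{\alpha_k}(w_k),\qquad y_k=FB_{\alpha_k}(z_k),\\
x_{k+1}&=\gamma_kf(x_k)+(1-\gamma_k)y_k,
\end{aligned}$$
where $\tau_k/0:=\infty$ and $\alpha_k$ is the output of Linesearch C at $w_k$.

The main theorem of [12] gives strong convergence under the conditions

- **(Ci)** $\inf_k\alpha_k>0$;
- **(Cii)** $\gamma_k\in(0,1)$, $\gamma_k\to0$ and $\sum_k\gamma_k=\infty$;
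- **(Ciii)** $\tau_k/\gamma_k\to0$.

It gives no rate. A natural measure of progress is the residual
$$\operatorname{res}_k:=\operatorname{dist}\big(0,\partial\mathbf h(y_k)\big).$$

For one fixed nonexpansive operator and suitable $\gamma_k$ of order $1/k$, Sabach and Shtern [11] proved that the fixed-point residual of the viscosity iteration is $O(1/k)$. Lieder [9] found the optimal constant for Halpern's iteration, and Dumitru and Leuştean [4] treated inexact iterations. Cheval and Leuştean [3] and Firmino and Leuştean [5] obtained $O(1/k)$ for varying resolvents, with particular convergent stepsize sequences whose increments are $O(1/k^2)$. Without a viscosity term, no control of the increments is needed: the proximal point algorithm for a convex function has residual $O(1/\sum_{i\le k}\alpha_i)$ for arbitrary stepsizes [6].

These results do not cover Method 5. Its stepsize can change by a constant factor at any iteration, and $FB_{\alpha_k}$ need not be nonexpansive.

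**Question:** Does Method 5 have the rate $\operatorname{res}_k=O(1/k)$, for instance with the choice $\gamma_k=1/(50k)$ used in the experiments of [12]?

We answer this under the regularity condition

- **(Civ)** $\{\gamma_k\}$ is nonincreasing, and $\{k^\kappa\gamma_k\}$ is nondecreasing for some $\kappa\ge1$.

Under (Ci)–(Civ), and with no Lipschitz assumption, we prove that
$$\operatorname{res}_k=O\Big(\frac1k+\gamma_k\sqrt{\log(1/\gamma_k)}\Big).$$
We then construct a problem on $\ell^2$, with $h_2=0$ and $\nabla h_1$ Lipschitz, on which Method 5 with $\mu_k=0$ attains the second term along a subsequence. Thus the answer is negative for $\gamma_k=c/k$, however small $c$ is. The stepsizes in the example are those actually returned by Linesearch C. To arrange this, we show that the linesearch can be made to return any prescribed sequence of trial values that is bounded away from zero.

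Two of our devices come from last-iterate analyses of function values for the subgradient method. Testing an inequality at a moving average of past iterates follows Zamani and Glineur [14], who also found a $\sqrt{\log k}$ factor in that setting. Maxima of affine functions with a triangular pattern of gradients were used for logarithmic lower bounds by Harvey et al. [7].

Section 2 collects preliminaries. Section 3 proves the upper bound, and Section 4 contains the example and the criterion for the rate $O(1/k)$.

## 2 Basic definitions and lemmas

For a proper, lower semicontinuous convex function $F$ and $\lambda>0$, the point $q=\operatorname{prox}_{\lambda F}x$ is the unique minimizer of $F+\|\cdot-x\|^2/(2\lambda)$. It satisfies $(x-q)/\lambda\in\partial F(q)$. The minimum value, as a function of $x$, is the *Moreau envelope* of $F$ with parameter $\lambda$. The letter $C$ denotes constants that may change from line to line and do not depend on the iteration indices.

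Condition (Civ) implies, for $k\le l\le2k$,
$$\gamma_k\le2^\kappa\gamma_l,\qquad 0\le\gamma_k-\gamma_l\le\kappa\gamma_k\frac{l-k}{k},\qquad \gamma_k\ge\gamma_1k^{-\kappa}.\tag{3}$$

**Lemma 2.1** ([12, Theorem 3.2 and Proposition 3.3]). *Under (Ci)–(Ciii), the sequence $\{x_k\}$ of Method 5 converges strongly to a point of $\Gamma$. Condition (Ci) holds whenever $\nabla h_1$ is Lipschitz continuous.*

**Lemma 2.2** ([1]).

(i) *The Moreau envelope $\varphi$ of $F$ is convex, and $\nabla\varphi=(I_d-\operatorname{prox}_{\lambda F})/\lambda$ is $1/\lambda$-Lipschitz.*

(ii) *If $\varphi$ is convex with a $1/\lambda$-Lipschitz gradient and $0<\alpha\le\lambda$, then $I_d-\alpha\nabla\varphi$ is nonexpansive. In particular, such a gradient step does not increase $\|\nabla\varphi\|$.*

**Lemma 2.3.** *Let $\varphi$ be the Moreau envelope of $F$ with parameter $\lambda$. Let $G\in\partial F(Z)$, $\alpha,c\in[0,\lambda]$ and $Z'=Z-cG$. Then, for every $x$,*
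$$\|x-\alpha\nabla\varphi(x)-(Z'-\alpha G)\|^2\le\|x-Z'\|^2+4\alpha\lambda\|G\|^2.$$

*Proof.* Put $g=\nabla\varphi(x)\in\partial F(x-\lambda g)$. Monotonicity of $\partial F$ gives
$$\langle g-G,x-Z'\rangle\ge\langle g-G,\lambda g+cG\rangle\ge\lambda\|g-G\|^2-2\lambda\|g-G\|\|G\|.$$
So the left side of the claim is at most $\|x-Z'\|^2+\alpha\lambda\big(4\|g-G\|\|G\|-\|g-G\|^2\big)$. The bracket is at most $4\|G\|^2$. □

## 3 Convergence rate of the method

Write $r_k^2:=\|w_k-z_k\|^2+\|z_k-y_k\|^2$. We first need a variant of [12, Lemma 3.1] that does not involve $\mathbf h(z_k)$.

**Lemma 3.1.** *The iterates of Method 5 satisfy $\operatorname{res}_k\le2r_k/\alpha_k$ and*
$$4\alpha_k[\mathbf h(y_k)-\mathbf h(p)]\le\|w_k-p\|^2-\|y_k-p\|^2-\tfrac14r_k^2,\qquad\forall p\in\mathcal X.\tag{4}$$

*Proof.* We omit $k$. Put $a=\|z-w\|$, $b=\|y-z\|$, $E_1=\alpha\|\nabla h_1(z)-\nabla h_1(w)\|$ and $E_2=\alpha\|\nabla h_1(y)-\nabla h_1(z)\|$. By (2), $E_1+E_2\le(a+b)/4$. Convexity gives
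$$\begin{aligned}
h_2(z)-h_2(p)&\le\langle(w-z)/\alpha-\nabla h_1(w),z-p\rangle,\\
h_1(z)-h_1(p)&\le\langle\nabla h_1(z),z-w\rangle+\langle\nabla h_1(w),w-p\rangle.
\end{aligned}$$
Their sum yields the first inequality below. The second follows in the same way, and the third is the second with $p=z$:
$$\begin{aligned}
2\alpha[\mathbf h(z)-\mathbf h(p)]&\le\|w-p\|^2-\|z-p\|^2-a^2+2E_1a,\\
2\alpha[\mathbf h(y)-\mathbf h(p)]&\le\|z-p\|^2-\|y-p\|^2-b^2+2E_2b,\\
2\alpha[\mathbf h(y)-\mathbf h(z)]&\le-2b^2+2E_2b.
\end{aligned}$$
Adding them proves (4), because
$$2E_1a+4E_2b\le(a+b)\max\{a/2,b\}\le\tfrac34a^2+\tfrac32b^2.$$
Finally, $(z-y)/\alpha+\nabla h_1(y)-\nabla h_1(z)$ belongs to $\partial\mathbf h(y)$ and has norm at most $(b+E_2)/\alpha\le2r/\alpha$. □

The next lemma is the main estimate. It shows that the squared size of a perturbation made $i$ steps before the end enters with weight $1/i$.

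**Lemma 3.2.** *Let $F$ be proper and convex, $y_0,\dots,y_n\in\operatorname{dom}F$, $e_1,\dots,e_n\in\mathcal X$, $0<\underline\lambda\le\lambda_k\le1$ and $\rho_k,\varepsilon\ge0$. Suppose that, for $1\le k\le n$ and all $p\in\mathcal X$,*
$$2\lambda_k[F(y_k)-F(p)]\le\|y_{k-1}+e_k-p\|^2-\|y_k-p\|^2-\rho_k+\varepsilon.\tag{5}$$
*Then, with $C$ depending only on $\underline\lambda$,*
$$\rho_n\le C\Big(\frac{\|y_0-y_n\|^2}{n^2}+\mathcal E\Big),\qquad\text{where }\ \mathcal E:=\varepsilon+\sum_{k=1}^n\frac{\|e_k\|^2}{n+1-k}.$$

*Proof.* We may assume that $y_n=0$ and $F(0)=0$. Put $e_{n+1}=0$ and $\omega_{n+1}=1/20$. Define $\omega_n,\dots,\omega_1>0$ by
$$\omega_{k+1}=(1+s_k)\omega_k,\qquad s_k:=\lambda_k\omega_k.$$
Then $s_k\le\omega_k\le1/20$ and $1/\omega_k-1/\omega_{k+1}=\lambda_k/(1+s_k)$. Hence
$$\omega_n\ge\frac1{21},\qquad \omega_k\le\frac{2}{\underline\lambda(n+1-k)}\quad(1\le k\le n).\tag{6}$$
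Starting from $p_1=0$ and $W_1=0$, let
$$p_{k+1}=\frac{(1-2s_k)p_k+2s_ky_k}{1+s_k},\qquad W_{k+1}=\frac{(1-2s_k)W_k+2s_kF(y_k)}{1+s_k}.$$
Since $p_{k+1}$ is a convex combination of $p_k$, $y_k$ and $0$, induction gives $F(p_k)\le W_k$. Define
$$\Phi_k=\omega_kW_k+\omega_k^2\|y_{k-1}+e_k-p_k\|^2-\big(\tfrac12+2\omega_k\big)\omega_k^2\|p_k\|^2.$$

Fix $k\le n$ and write $s=s_k$, $U=\omega_k(y_k-p_k)$ and $M=\omega_kp_k$. By (5) with $p=p_k$,
$$\omega_{k+1}W_{k+1}-\omega_kW_k\le\omega_k^2\|y_{k-1}+e_k-p_k\|^2-\|U\|^2+\omega_k^2(\varepsilon-\rho_k).$$
Also $\omega_{k+1}p_{k+1}=M+2sU$ and $\omega_{k+1}(y_k-p_{k+1})=(1-s)U+sM$. Therefore
$$\begin{aligned}
\omega_{k+1}^2\|p_{k+1}\|^2&\ge\|M\|^2+4s\langle U,M\rangle,\\
\omega_{k+1}^2\|y_k+e_{k+1}-p_{k+1}\|^2&\le\frac{\|(1-s)U+sM\|^2}{1-s}+\frac{\omega_{k+1}^2}{s}\|e_{k+1}\|^2.
\end{aligned}$$
Combining the three estimates, and using $\omega_{k+1}^2/s\le2\omega_{k+1}/\underline\lambda$, we get
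$$\begin{aligned}
\Phi_{k+1}-\Phi_k\le{}&\omega_k^2(\varepsilon-\rho_k)+\frac{2\omega_{k+1}}{\underline\lambda}\|e_{k+1}\|^2\\
&-s\Big[\|U\|^2+8\omega_{k+1}\langle U,M\rangle+\Big(2\omega_k-\frac s{1-s}\Big)\|M\|^2\Big].
\end{aligned}$$
The square bracket is nonnegative, since
$$16\omega_{k+1}^2\le\tfrac{21}{25}\omega_k\le\tfrac{18}{19}\omega_k\le2\omega_k-\frac s{1-s}.$$
We have $\Phi_1=\omega_1^2\|y_0+e_1\|^2$ and $\Phi_{n+1}\ge W_{n+1}/20$. Summing over $k$ and using (6),
$$\frac{\rho_n}{441}+\frac{W_{n+1}}{20}\le C\Big(\frac{\|y_0\|^2}{n^2}+\mathcal E\Big).\tag{7}$$

It remains to bound $W_{n+1}$ from below. Inequality (5) with $p=y_{i-1}$ gives
$$F(y_i)-F(y_{i-1})\le\Delta_i:=\frac{\|e_i\|^2+\varepsilon}{2\underline\lambda},$$
so $F(y_k)\ge-\sum_{i=k+1}^n\Delta_i$. The recursion expresses $W_{n+1}$ as $\sum_kc_kF(y_k)$ with $c_k\ge0$. The corresponding weights in $W_i$ have sum at most one, so
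$$\sum_{k<i}c_k\le\prod_{l=i}^n\frac{1-2s_l}{1+s_l}\le\prod_{l=i}^n(1+s_l)^{-2}=400\,\omega_i^2.$$
Thus $W_{n+1}\ge-400\sum_i\omega_i^2\Delta_i\ge-C\mathcal E$, and (7) proves the lemma. □

**Theorem 3.3.** *Assume (AI), (AII), $\Gamma\neq\emptyset$ and (Ci)–(Civ). Then Method 5 has the following properties.*

(i) $\operatorname{res}_k=O\big(1/k+\gamma_k\sqrt{\log(1/\gamma_k)}\big)$.

(ii) *If, in addition, $\{\alpha_k\}$ is eventually constant and $\tau_k=O(\gamma_k^2)$, then $\operatorname{res}_k=O(1/k+\gamma_k)$.*

*Proof.* By Lemma 3.1 and (Ci), it suffices to bound $r_n$ for large $n$. The sequences $\{x_k\}$, $\{w_k\}$ and $\{y_k\}$ are bounded, by Lemma 2.1 and (4) with $p\in\Gamma$. Put
$$u_k=\gamma_k(f(x_k)-y_k),\qquad e_k=w_k-y_{k-1}=u_{k-1}+\beta_k(x_k-x_{k-1}).$$
By (3) and (Ciii), $\|e_k\|\le C\gamma_n$ for $n/2\le k\le n$. Let $J=\min\{\lfloor n/4\rfloor,\lceil1/\gamma_n\rceil\}$, so that $J\gamma_n\le2$ and $1/J\le C(1/n+\gamma_n)$.

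(i) By (4), Lemma 3.2 applies to $y_{n-J},\dots,y_n$ with $F=2\sigma\mathbf h$, $\lambda_k=\alpha_k/\sigma$, $\rho_k=r_k^2/4$ and $\varepsilon=0$. It gives $r_n^2\le C\big(J^{-2}+\gamma_n^2\log(2J)\big)$, which proves (i).

(ii) Let $\alpha_k=\alpha$ for $k\ge n/2$. Sum (4) with $p\in\Gamma$ over $n-2J\le k<n-J$, using $\|w_k-p\|^2\le\|y_{k-1}-p\|^2+C\gamma_n$. This shows that some $k_0$ in that range satisfies $\mathbf h(y_{k_0})-\min\mathbf h\le C/J$. Summing (4) with $p=y_{k-1}$ over $k_0<k\le n$ then gives
$$\sum_{k=n-J}^nr_k^2\le C/J.$$
Since $\|x_{k+1}-x_k\|+\|y_{k+1}-y_k\|\le C(r_k+r_{k+1}+\gamma_n)$, the Cauchy–Schwarz inequality gives
$$\|x_k-x_n\|^2+\|y_k-y_n\|^2\le C(n-k)/J\qquad(n-J\le k\le n).$$
Together with (3) and $\tau_k=O(\gamma_k^2)$, this implies
$$\|e_k-u_n\|^2\le C\gamma_n^2(n+1-k)/J\qquad(n-J<k\le n).\tag{8}$$

Now let $F=2\sigma\mathbf h-(\sigma/\alpha)\langle u_n,\cdot\rangle$. From (4),
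$$\frac{2\alpha}\sigma[F(y_k)-F(p)]\le\|w_k-u_n-p\|^2-\|y_k-p\|^2-\tfrac14r_k^2+2\langle u_n,w_k-y_k\rangle.$$
The last term is at most $r_k^2/8+16\|u_n\|^2$. So Lemma 3.2 applies with the perturbations $e_k-u_n$, with $\rho_k=r_k^2/8$ and with $\varepsilon=16\|u_n\|^2$. By (8), it gives $r_n^2\le C(J^{-2}+\gamma_n^2)$. □

*Remark 3.4.* This proof and that of [12, Theorem 3.2] use only (2), (Ci) and $\alpha_k\le\sigma$ as properties of the stepsizes. Both remain valid if each linesearch starts from $\alpha_{k-1}$ instead of $\sigma$. If $\nabla h_1$ is $L$-Lipschitz, every $\alpha\le2\delta/L$ passes (2), so these stepsizes are eventually constant. Part (ii) then applies when $\tau_k=O(\gamma_k^2)$.

## 4 An example attaining the rate

Fix $\sigma,\theta,\delta$ as in Method 5, and put $\lambda:=2\sigma/\delta$. Given a smooth convex function $\varphi$ on a Hilbert space $\mathcal H$, a unit vector $v$ and *prescribed* stepsizes $\alpha_k$, consider
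$$\begin{gathered}
x_1=v,\qquad z_k=x_k-\alpha_k\nabla\varphi(x_k),\qquad y_k=z_k-\alpha_k\nabla\varphi(z_k),\\
x_{k+1}=\gamma_kv+(1-\gamma_k)y_k.
\end{gathered}\tag{9}$$
We first embed (9) in a run of Method 5. We then choose $\varphi$ and $\{\alpha_k\}$ so that (9) is slow.

### 4.1 Prescribing the output of the linesearch

**Lemma 4.1.** *Let $\varphi$ be convex with a $1/\lambda$-Lipschitz gradient and $\nabla\varphi(0)=0$. Let $\{\gamma_k\}\subset(0,1)$ be nonincreasing, and let $\{\alpha_k\}\subset\{\sigma,\sigma\theta,\dots\}$ satisfy $\alpha_k\ge\underline\alpha>0$. Then there are a convex function $\psi$ on $\mathbb R\times\ell^2$, with Lipschitz gradient and $\nabla\psi(0)=0$, a constant map $f$ and a starting point with the following property. Method 5 with*
$$h_1(x,t,s)=\varphi(x)+\psi(t,s),\qquad h_2=0,\qquad\mu_k=0$$
*generates exactly the stepsizes $\alpha_k$, and the $\mathcal H$-components of its iterates are given by (9).*

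*Proof.* **Step 1: one extra coordinate.** Run (9) with $\tilde\varphi(x,t)=\varphi(x)+t^2/(2\lambda)$ and $\tilde v=(v,1)$ in place of $\varphi$ and $v$. Call the iterates $\tilde x_k$, and put $R_k=\|\nabla\tilde\varphi(\tilde x_k)\|$.

The last coordinate of $\tilde x_k$ is at least $\gamma_k$, so $R_k\ge\gamma_k/\lambda>0$. By Lemma 2.2(ii), all points of this run have norm at most $\sqrt2$, and the gradient steps do not increase the gradient norm. The viscosity step has length at most $3\gamma_k$. Hence
$$R_{k+1}\le R_k+3\gamma_k/\lambda\le4R_k.\tag{10}$$

**Step 2: one coordinate for each iteration.** Put
$$C_0=\frac{16\sigma}{(1-\gamma_1)\underline\alpha},\qquad\epsilon=\frac{\delta}{8C_0},\qquad c_j=\epsilon R_j.$$
Choose $L$ so large that
$$\underline\alpha L\ge2,\qquad(1-\gamma_1)(\underline\alpha L-1)^2\ge8\sigma L,\qquad L(1-\theta)\underline\alpha\epsilon\ge4.$$
Define $\phi_j:\mathbb R\to\mathbb R$ by $\phi_j(0)=0$ and $\phi_j'(s)=\min\{Ls,c_j\}$. Let
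$$\psi(t,s)=\frac{t^2}{2\lambda}+\sum_{j\ge1}\phi_j(s_j),\qquad f\equiv(v,1,0).$$
The function $\psi$ is convex, its gradient is Lipschitz, and $\nabla\psi(0)=0$. Define
$$s_{j,j}=\alpha_jc_j,\qquad s_{j,k}=\frac{s_{j,k+1}}{(1-\gamma_k)(\alpha_kL-1)^2}\ \ (k<j),\qquad s_{j,k}=0\ \ (k>j).$$
For $k\le j$ we have $s_{j,k}\le\sigma c_j(8\sigma L)^{k-j}$. In particular,
$$s_{j,k}\le\sigma8^{k-j}c_j\ \ (k\le j),\qquad Ls_{j,k}\le8^{k-j}c_j\ \ (k<j).\tag{11}$$
By (10) and (11), $(s_{j,1})_j\in\ell^2$. We start at $(v,1,(s_{j,1})_j)$.

Suppose the prescribed stepsizes are used. At an iteration $k<j$, the two gradient steps move the $j$th coordinate through
$$s_{j,k},\qquad(1-\alpha_kL)s_{j,k},\qquad(1-\alpha_kL)^2s_{j,k},$$
and the viscosity step takes it to $s_{j,k+1}$. The values of $|\phi_j'|$ at these three points are at most
$$Ls_{j,k},\qquad\frac{2s_{j,k+1}}{(1-\gamma_1)\underline\alpha},\qquad\frac{\phi_j'(s_{j,k+1})}{1-\gamma_1},$$
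respectively. By (11), each is at most $C_08^{k-j}c_j$. At iteration $j$ we have $\phi_j'(s_{j,j})=c_j$. So the first gradient step takes the coordinate to $0$, where it stays.

It follows from (10) that, at each of the three points of iteration $k$, the $\ell^2$-component of $\nabla h_1$ has norm at most
$$\sum_{j\ge k}C_08^{k-j}\epsilon\,4^{j-k}R_k=\delta R_k/4.\tag{12}$$

**Step 3: the test.** Assume that the linesearch has returned $\alpha_1,\dots,\alpha_{k-1}$, and let $w$ be the current point. By (12), $R_k\le\|\nabla h_1(w)\|\le2R_k$. Since $h_2=0$, test (2) reads
$$\tfrac12\big(\|\nabla h_1(z)-\nabla h_1(w)\|+\|\nabla h_1(y)-\nabla h_1(z)\|\big)\le\delta\big(\|\nabla h_1(w)\|+\|\nabla h_1(z)\|\big).\tag{13}$$
For $\alpha=\alpha_k$, each of the two differences is at most $\sigma R_k/\lambda+\delta R_k/2=\delta R_k$. So $\alpha_k$ passes the test.

A trial value $\alpha\ge\alpha_k/\theta$ sends the $k$th coordinate to $-(\alpha-\alpha_k)c_k$. Hence
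$$\|\nabla h_1(z)\|\ge L(1-\theta)\underline\alpha\epsilon R_k\ge2\|\nabla h_1(w)\|>0.$$
The left side of (13) is then at least $\frac14\|\nabla h_1(z)\|$, and the right side is at most $\frac3{16}\|\nabla h_1(z)\|$. So every larger trial value is rejected, and the linesearch returns $\alpha_k$. □

### 4.2 A path along which the gradient grows

In (9), the viscosity step acts like a force in the direction $v$ whose strength is proportional to $\gamma_k/\alpha_k$. Switching between two stepsizes modulates this force. The next lemma uses $m$ switches, at geometrically shrinking intervals, to build a gradient of size $\sqrt m$.

Let $v,b_0,\dots,b_m$ be orthonormal. For $1\le l\le m$, put
$$A_l=\tfrac16\sum_{i\le l-2}b_i+\tfrac56(b_{l-1}+b_l),\qquad B_l=\tfrac16\sum_{i\le l-1}b_i+\tfrac56b_l,$$
and define
$$g_{2l-1}=A_l,\qquad g_{2l}=(-1)^lv+B_l,\qquad d_i=(-1)^{\lceil i/2\rceil}v-g_i.\tag{14}$$
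Thus $d_{2l-1}=(-1)^lv-A_l$ and $d_{2l}=-B_l$.

**Lemma 4.2.** *Let $T_1,\dots,T_{2m}>0$ satisfy $T_{i+1}\le T_i/100$. Consider the polygonal path that starts at $0$ and whose $i$th segment has displacement $T_id_i$. There are affine functions $\pi_i$ with gradients $g_i$ and $\pi_1(0)=0$ such that every point $X$ of the $i$th segment satisfies*
$$\pi_j(X)\le\pi_i(X)\ \text{ for all }j,\qquad 2\langle v,X\rangle\le\pi_i(X),\qquad\langle v,X\rangle\le0.$$

*Proof.* We first check three inequalities:
$$\langle g_j-g_i,d_i\rangle\ge0\ \ (j>i),\qquad\langle g_i-g_{i-1},d_i\rangle\ge\tfrac19,\qquad\langle g_i-g_j,d_i\rangle\ge-2(i-j)\ \ (j<i).\tag{15}$$

For the first, let $i=2l$. The product is $0$ if $j=i+1$, and $5/9$ for larger $j$. If $i=2l-1$, it is $14/9$ for $j=i+1$, it is $5/9$ for $j=i+2$, and it is at least $10/9-1$ for larger $j$.

For the other two, note that
$$g_{2l}-g_{2l-1}=(-1)^lv-\tfrac23b_{l-1},\qquad g_{2l-1}-g_{2l-2}=(-1)^lv+\tfrac56b_l.$$
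So the second product equals $1/9$ for even $i$ and $11/36$ for odd $i$. These increments have $\ell^1$-norm at most $2$, and the coordinates of $d_i$ lie in $[-1,1]$. This gives the third inequality.

Parametrize the path as $X(t)$, with velocity $d_i$ for a time $T_i$. Let $H$ be continuous, with $H(0)=0$ and $H'=\langle g_i,d_i\rangle$ on segment $i$. Let $\pi_j$ be the affine function with gradient $g_j$ that agrees with $H$ on segment $j$. On segment $i$, the function $H-\pi_j(X)$ has derivative $\langle g_i-g_j,d_i\rangle$.

By (15), this function is nonincreasing before segment $j$, vanishes on segment $j$, and increases on segment $j+1$. Afterwards it is at least
$$T_{j+1}\Big(\frac19-\sum_{r\ge2}2r\,100^{1-r}\Big)>0.$$
So it is nonnegative throughout.

Similarly, $H-2\langle v,X\rangle$ starts at $0$. Its derivative is $11/18$ on segment 1, and at least $-2(i-1)-4$ on segment $i\ge2$. Since $\sum_{i\ge2}(2i+2)100^{1-i}<11/18$, it is nonnegative. Finally, $\langle v,X\rangle$ has derivative $-1$ on segment 1 and at most $1$ afterwards, so it is nonpositive. □

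### 4.3 The lower bound

**Theorem 4.3.** *Let $\sigma>0$, $\theta\in(0,1)$ and $\delta\in(0,1/8)$. Let $\{\gamma_k\}$ satisfy (Cii) and (Civ), and let $S\subset\mathbb N$ be infinite. There are a convex function $h_1$ on $\ell^2$ with Lipschitz gradient and a minimizer, a constant map $f$, a starting point and $c>0$ such that Method 5 with $h_2=0$ and $\mu_k=0$ satisfies*
$$\max_{N\le k\le2N}\operatorname{res}_k\ge c\,\gamma_N\sqrt{\log(1/\gamma_N)}\qquad\text{for infinitely many }N\in S.$$
*The stepsizes take only three values.*

*Proof.* By Lemma 4.1, it suffices to construct $\varphi$ on a separable space, and stepsizes, for which $\|\nabla\varphi(y_k)\|$ in (9) has this lower bound.

Let $\mathcal H=\mathbb Rv\oplus\mathcal H_1\oplus\mathcal H_2\oplus\cdots$, where each $\mathcal H_j$ is spanned by its own vectors $b_0,\dots,b_m$, with $m$ chosen below. Write $\xi(x)=\langle v,x\rangle$, $\xi_j=2^{-j}$ and $P_j=\xi_jv$. Fix a trial value $\underline\alpha\le\theta\sigma/16$ and an integer $\Lambda\ge100/\theta$.

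At stage $j$, the iterates will wait near $P_j$ until an iteration $N_j$ and then follow a copy of the path of Lemma 4.2. All constants $C$ are independent of $j$.

**Step 1: the data of stage $j$.** Start with $V_0=1$ and $K_1=1$. Suppose that $V_{j-1}$, $K_j$ and the stepsizes $\alpha_k$ for $k<K_j$ are known. Put $\bar t_j=V_{j-1}/4$, and define
$$\bar\zeta_{K_j}=\frac1\lambda,\qquad\bar\zeta_{k+1}=\bar\zeta_k-\frac{\underline\alpha}\lambda\min\{\bar\zeta_k,\bar t_j\}+\frac{\gamma_k}\lambda.\tag{16}$$
Since $\gamma_k\to0$, eventually $\bar\zeta_k\le\bar t_j$. The recursion is then linear. As $\gamma_{k+1}/\gamma_k\to1$, it follows that $\bar\zeta_k/\gamma_k\to1/\underline\alpha$.

Take $N=N_j\in S$ with $N>K_j$, to be fixed at the end of this step. Put
$$\gamma=\gamma_N,\qquad\gamma'=(1-\xi_j)\gamma,\qquad t_j=\frac{\gamma}{\theta\sigma},\qquad V_j=\frac{\xi_j\gamma'}{4\sigma}\le t_j.$$
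Let $m$ be the largest integer with $\Lambda^{6m}\le\gamma^{-1/(3\kappa)}$. Let $n_i=\Lambda^{6m-i}$ for $1\le i\le2m$, and $n=\sum_in_i$. For large $N$, (3) gives
$$m\ge C^{-1}\log(1/\gamma),\qquad m\le n\le\Lambda^{6m},\qquad n^3\le1/\gamma,\qquad n^3\le CN.\tag{17}$$

Set $\alpha_k=\underline\alpha$ for $K_j\le k<N$. Divide the next $n$ iterations into consecutive phases of lengths $n_1,\dots,n_{2m}$. In phase $i$, use the stepsize $\sigma_i=\sigma$ if $\lceil i/2\rceil$ is odd, and $\sigma_i=\theta\sigma$ otherwise. Put $K_{j+1}=N+n$.

Define $\bar a$, $a$ and $G_i$ by
$$\bar a-a=\frac{\gamma'}{2\sigma},\qquad\bar a+a=\frac{\gamma'}{2\theta\sigma},\qquad G_i=\bar av+ag_i.$$
Then $\bar a+2a\le t_j$ and $\|G_i\|\le C\gamma\sqrt m$. By (14),
$$\gamma'v-2\sigma_iG_i=2\sigma_ia\,d_i.\tag{18}$$
Apply Lemma 4.2 in $\mathbb Rv\oplus\mathcal H_j$ with $T_i=2\sigma_ian_i$, and translate the path to start at $P_j$. Call it *path $j$*. Its length is at most $C\gamma n\sqrt m$.

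Let *group $j$* consist of the following affine functions on $\mathcal H$:
$$\begin{gathered}
V_j+t_j(\xi(x)-\xi_j),\qquad V_j+\bar t_j(\xi(x)-\xi_j),\\
L_{j,i}(x)=V_j+\bar a(\xi(x)-\xi_j)+a\,\pi_i(x-P_j)\qquad(1\le i\le2m).
\end{gathered}$$
The gradient of $L_{j,i}$ is $G_i$. On path $j$ we have $\max_iL_{j,i}\ge V_j-C\gamma^2nm$.

Now fix $N\in S$ so large that (17) holds, $m\ge j$, $n\le N$, all $\|G_i\|\le1$, $\max_iL_{j,i}\ge V_j/2$ on path $j$, and
$$t_j\le\bar t_j,\qquad8\lambda t_j\le1,\qquad16\sigma t_j\le\gamma_{K_j},\qquad\bar\zeta_N\le2\gamma/\underline\alpha.\tag{19}$$
This is possible because $\gamma nm\to0$ as $N\to\infty$. By (19) and the choice of $\underline\alpha$,
$$16\alpha_kt_j\le\gamma_k\qquad\text{for all }k<N.\tag{20}$$

**Step 2: the function.** Let $F$ be the supremum of $0$ and the members of all groups. By Lemma 4.2 and $\bar a+2a\le t_j\le\bar t_j$, the largest member of group $j$ on segment $i$ of path $j$ is $L_{j,i}$. In particular, the maximum of the group at $P_j$ is $V_j$.

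The members of group $j$ have slopes in $[\gamma'/(2\sigma),\bar t_j]$ in the direction $v$. So, at a point with zero $\mathcal H_j$-component, they are

- at most $0$ if $\xi\le\xi_j/2$, which covers the origin and all later paths;
- at most $V_j+\bar t_j\le V_{j-1}/2$ if $\xi\le1$, which covers all earlier paths.

The sequence $\{V_j\}$ is decreasing. Consequently, $F=L_{j,i}$ on segment $i$ of path $j$. Moreover, $F$ is convex and $1$-Lipschitz, with $F\ge F(0)=0$.

All the affine functions have gradients with nonnegative coordinates, so $F$ is nondecreasing in every coordinate. Let $\mathcal K$ be the cone of vectors orthogonal to $v$ whose coordinates are all nonpositive. Adding $Y\in\mathcal K$ cannot increase $F$, and it does not change an affine function whose gradient is orthogonal to $Y$. Hence
$$t_jv,\ \bar t_jv\in\partial F(P_j+Y)\qquad(Y\in\mathcal K),\tag{21}$$
$$G_i\in\partial F(X+Y)\qquad(X\text{ on segment }i\text{ of path }j,\ \ Y\in\mathcal K\cap\mathcal H_j^\perp).\tag{22}$$

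Let $\varphi$ be the Moreau envelope of $F$ with parameter $\lambda$, and run (9). We have $\nabla\varphi(0)=0$, and $\nabla\varphi$ has nonnegative coordinates. So all iterates have norm at most one, and they and their proximal points lie in $\mathbb Rv+\mathcal K$.

**Step 3: the position at iteration $N=N_j$.** For $x\in\mathbb Rv+\mathcal K$, put
$$\zeta(x)=\frac{\xi(x)-\xi_j}\lambda,\qquad g(x)=\langle v,\nabla\varphi(x)\rangle,\qquad q=\operatorname{prox}_{\lambda F}x.$$
Then $q=\xi(q)v+Y$ with $Y\in\mathcal K$, and $\xi(q)-\xi_j=\lambda(\zeta(x)-g(x))$. Monotonicity of $\partial F$ and (21) give $(g(x)-t)(\zeta(x)-g(x))\ge0$ for $t=t_j$ and $t=\bar t_j$. Thus
$$\min\{\zeta(x),\bar t_j\}\le g(x)\le\max\{\zeta(x),t_j\}.\tag{23}$$

We claim that $\zeta(x_k)\ge2t_j$ for $k\le N$. For $k=1$, this follows from (19). If it holds for some $k<N$, then (23) gives
$$\zeta(z_k)\ge2t_j(1-\alpha_k/\lambda)\ge t_j,\qquad\zeta(y_k)\ge2t_j(1-\alpha_k/\lambda)^2.$$
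By (19) and (20),
$$\lambda\zeta(x_{k+1})\ge2\lambda t_j+\gamma_k\big(\tfrac12-2\lambda t_j\big)-4\alpha_kt_j\ge2\lambda t_j,$$
which proves the claim.

Let $x$ be $x_k$ or $z_k$ with $k<N$. Then $\zeta(x)\ge t_j$, so $\xi(q)\ge\xi_j$ by (23). Let $q'$ be $q$ with its $\mathcal H_j$-component deleted. We have
$$L_{j,i}(q')\le V_j+t_j(\xi(q)-\xi_j)\le F(q),$$
and the other affine functions take the same values at $q$ and $q'$. So $F(q')\le F(q)$. If $x\perp\mathcal H_j$, the minimizing property of $q$ forces $q=q'$, and hence $\nabla\varphi(x)\perp\mathcal H_j$. By induction, $x_N\perp\mathcal H_j$.

For $K_j\le k<N$, we have $0\le\zeta(y_k)\le\zeta(z_k)$. So (23) also gives
$$\zeta(x_{k+1})\le\zeta(x_k)-\frac{\underline\alpha}\lambda\min\{\zeta(x_k),\bar t_j\}+\frac{\gamma_k}\lambda.$$
The right side is nondecreasing in $\zeta(x_k)$. Comparison with (16) yields $0\le\zeta(x_N)\le2\gamma/\underline\alpha$. We conclude that
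$$\|x_N-P_j-Y_N\|\le C\gamma\qquad\text{for some }Y_N\in\mathcal K\cap\mathcal H_j^\perp.\tag{24}$$

**Step 4: following the path.** Put $X_N=P_j$. For $k$ in phase $i$, let
$$X_{k+1}=X_k+\gamma'v-2\sigma_iG_i,\qquad Y_{k+1}=(1-\gamma_k)Y_k.$$
Write $Z_k=X_k+Y_k$ and $D_k=\|x_k-Z_k\|$. By (18), $X_k$ lies on segment $i$ of path $j$, so $G_i\in\partial F(Z_k)$ by (22). Applying Lemma 2.3 with $c=0$ and then with $c=\sigma_i$, we obtain
$$\|y_k-(Z_k-2\sigma_iG_i)\|^2\le D_k^2+C\gamma^2m.$$
Furthermore,
$$Z_{k+1}-\gamma_kv-(1-\gamma_k)(Z_k-2\sigma_iG_i)=(\gamma-\gamma_k)(v-P_j)+\gamma_k(X_k-P_j-2\sigma_iG_i).$$
By (3) and (17), this vector has norm at most $C\gamma(n/N+\gamma n\sqrt m)\le C\gamma/n$. Hence
$$D_{k+1}\le\big(D_k^2+C\gamma^2m\big)^{1/2}+C\gamma/n.$$
Induction gives $D_{N+l}\le D_N+\gamma\sqrt{Cml}+C\gamma l/n$. With (24), this shows that
$$D_k\le C\gamma\sqrt m\,\Lambda^{3m}\qquad(N\le k\le N+n).\tag{25}$$

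The last phase has $\Lambda^{4m}$ iterations. During it, the $\mathcal H_j$-component of $Z_k$ moves by
$$2\sigma_{2m}a\|B_m\|\Lambda^{4m}\ge c_1\gamma\sqrt m\,\Lambda^{4m},$$
where $c_1>0$ depends only on $\theta$. For large $j$, (25) shows that $x_k$ moves at least half as far. Some $k$ in this phase therefore satisfies
$$\tfrac12c_1\gamma\sqrt m\le\|x_{k+1}-x_k\|\le2\gamma+2\sigma\|\nabla\varphi(x_k)\|.$$
Finally,
$$\|\nabla\varphi(y_k)\|\ge(1-2\sigma/\lambda)\|\nabla\varphi(x_k)\|=(1-\delta)\|\nabla\varphi(x_k)\|.$$
Since $m\ge C^{-1}\log(1/\gamma)$ and $N\le k\le2N$, the theorem follows. □

**Corollary 4.4.** *Fix $\sigma,\theta,\delta$ as in Method 5, and let $\{\gamma_k\}$ satisfy (Cii) and (Civ). The following are equivalent.*

(a) *Every run of Method 5 satisfying (AI), (AII), $\Gamma\ne\emptyset$, (Ci) and (Ciii) has $\operatorname{res}_k=O(1/k)$.*

(b) *The same holds for those runs on $\ell^2$ in which $\nabla h_1$ is Lipschitz, $h_2=0$, $f$ is constant and $\mu_k=0$.*

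(c) $\gamma_k=O\big(1/(k\sqrt{\log k})\big)$.

*Proof.* By (3), $\log(1/\gamma_k)=O(\log k)$. So (c) implies (a) by Theorem 3.3(i). Clearly (a) implies (b).

If (c) fails, then $k\gamma_k\sqrt{\log k}\to\infty$ along an infinite set $S$. For each $k$, either $\log(1/\gamma_k)\ge\frac12\log k$ or $k\gamma_k\ge\sqrt k$. Hence $k\gamma_k\sqrt{\log(1/\gamma_k)}\to\infty$ along $S$, and Theorem 4.3 shows that (b) fails. □

*Example 4.5.* Take $\gamma_k=1/(50k)$ and $\tau_k=10^{50}/k^2$, as in [12]. Every run satisfying (Ci) has $\operatorname{res}_k=O(\sqrt{\log k}/k)$, and the run of Theorem 4.3 has
$$\limsup_{k\to\infty}\frac{k\operatorname{res}_k}{\sqrt{\log k}}>0.$$
For Lipschitz gradients, either of two changes gives the rate $O(1/k)$ and preserves strong convergence. One can take $\gamma_k=1/\big(50k\sqrt{\log(k+2)}\big)$, or one can start each linesearch from the previous stepsize, as in Remark 3.4.

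## 5 Conclusion

Under the hypotheses of [12] and the regularity condition (Civ), Method 5 has residual $O\big(1/k+\gamma_k\sqrt{\log(1/\gamma_k)}\big)$, and the second term is attained. The logarithm is caused by the changing stepsizes. It occurs even for a Lipschitz gradient, and it disappears when the stepsizes are eventually constant and $\tau_k=O(\gamma_k^2)$. The example is infinite-dimensional, uses no inertia, and depends on the parameters of the method. We have not determined whether the loss can occur for a fixed finite-dimensional problem, or what the rate is without (Ci).
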